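\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,bm,geometry}
\usepackage[authoryear]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}

\begin{document}

\title{Zero Bandwidth and the Cost of Not Randomizing in Treatment Choice with Binary Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies treatment choice at a covariate value outside the support of a matched-pair experiment with binary outcomes and Lipschitz means. If each mean at the target is determined only up to $\pm c$, with $c\le 1/2$, a planner who can randomize has minimax regret $c$ in large samples. Kernel plug-in rules are nonrandomized, monotone in the outcomes, and symmetric in the two arms. We show that the limiting minimax regret over all rules with these three properties is $c+c^2/(1+\sqrt{2-2c})^2$. Kernel rules attain this value if and only if $c\ge c^*\approx 0.175$. Above the threshold, zero bandwidth is exactly optimal in the whole class once the sample is large enough. As $c\to0$, every kernel and bandwidth loses a factor of two. For small $c$, any two of the three properties can be imposed at no cost.
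\end{abstract}

\section{Introduction}

This paper asks whether the sampling noise in binary outcomes can replace a coin in treatment choice. \citet{I23} studies rules that treat when a kernel estimate of the treatment effect at a target covariate value is nonnegative, and he selects the bandwidth by minimax regret. His setting allows the target to lie outside the support of the data. The effect is then partially identified, and minimax regret calls for randomization. A kernel rule has no coin, so the bandwidth must also supply the right amount of noise. With normal outcomes of known variance, the planner controls this noise. With binary outcomes, it depends on the unknown means.

Suppose that the data determine each mean at the target up to $\pm c$, where $c\le1/2$. In large samples, the best randomized rule has maximum regret $c$, whereas following the sign of a consistent estimate gives $2c$. In a matched-pair design, kernel rules are nonrandomized, monotone, and symmetric in the arms up to ties. We find the limiting minimax regret over \emph{all} rules with these properties in closed form. It is strictly larger than $c$, but by at most $12.5$ percent. The formula extends to every $c<1$.

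We then determine when bandwidth selection reaches this value. As the bandwidth of a Gaussian kernel tends to zero, the rule comes to follow the nearest pair whose two outcomes differ. For $c>c^*\approx0.175$, this rule is exactly optimal in our class under an explicit finite-sample condition. For $c<c^*$, no kernel and no bandwidth is optimal even in the limit, and we construct a nonlinear rule that is.

The value of randomization under partial identification is known from \citet{M07} and \citet{S12}, and the benchmark $c$ follows from their arguments. For normal data, \citet{IK21} optimize over linear threshold rules, while \citet{Y21} and \citet{MQS} derive unrestricted minimax regret rules and show when these randomize. The closest idea is that of \citet{M22}, who observes that sample data can serve as the randomizing device; see also \citet{AF24}. His analysis of two actions takes every choice probability to be feasible. For rules that are monotone and symmetric this fails at every sample size, and we compute the resulting loss. For binary outcomes with Lipschitz means, \citet{I23} optimizes numerically over bandwidths, and \citet{ISY} study estimation within a linear class.

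Our tools come from the theory of Boolean functions. Deciding by the first unequal pair is the coin-tossing procedure of \citet{vN51}. The lower bounds use the biased Erd\H{o}s--Ko--Rado theorem of \citet{AK77} and its stability versions \citep{F08,EKLa}. The constructions use lexicographic events, which are the monotone events least sensitive to the success probability \citep{EKLb}. Using some observations to locate that probability and others to supply noise is in the spirit of \citet{AS17}.

Section 2 describes the model and the class of rules. Section 3 states the results, Section 4 evaluates them and compares them with the normal model, and Section 5 concludes. All proofs are in the appendices.

\section{Settings}

We use the model of \citet{I23} with matched covariates, as in his numerical analysis. There are $m$ pairs. Pair $i$ has a fixed covariate $X_i\in\mathbb{R}^{d_x}$, a treated outcome $Y_{1,i}\sim Ber(p_{1,i})$, and a control outcome $Y_{0,i}\sim Ber(p_{0,i})$. All outcomes are independent. The target is $X_0=0$, where the means are $p_{1,0}$ and $p_{0,0}$. For a known $C>0$, the parameter space is
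\[
\mathcal P\equiv\left\{\bm p\in[0,1]^{2(m+1)}: |p_{d,i}-p_{d,j}|\le C\|X_i-X_j\| \text{ for all } d,i,j\right\}.
\]
A rule $\hat\delta(\bm Y_1,\bm Y_0)\in[0,1]$ gives the probability of treating. Its maximum regret is
\[
\overline R(\hat\delta)\equiv\max_{\bm p\in\mathcal P}\,(p_{1,0}-p_{0,0})\left(1\{p_{1,0}\ge p_{0,0}\}-E_{\bm p}[\hat\delta]\right).
\]
Let $c_i\equiv C\|X_i\|$, and order the pairs so that $c_1\le\dots\le c_m$. Let $Z_i\equiv Y_{1,i}-Y_{0,i}$. Pair $i$ is \emph{discordant} if $Z_i\neq0$.

\begin{Assumption}\label{a1}
$0<c_1<1$.
\end{Assumption}

We maintain Assumption \ref{a1} throughout. If $c_1\ge1$, the data place no restriction on the means at the target. Statements about limits also use the following condition on the sequence of designs.

\begin{Assumption}\label{a2}
There is a point $x^\circ$ such that $X_i\to x^\circ$ as $m\to\infty$ for each fixed $i\ge1$, and $c\equiv C\|x^\circ\|\in(0,1)$.
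\end{Assumption}

This holds when the design points fill a compact convex set whose distance from the target is $c/C$. We consider three properties of a rule.
\begin{itemize}
\item[(N)] \emph{Nonrandomized}: $\hat\delta$ takes values in $\{0,1\}$.
\item[(M)] \emph{Monotone}: $\hat\delta$ is nondecreasing in each $Y_{1,i}$ and nonincreasing in each $Y_{0,i}$.
\item[(S)] \emph{Symmetric up to ties}: $\hat\delta(\bm y_1,\bm y_0)+\hat\delta(\bm y_0,\bm y_1)\ge1$ for all $\bm y_1,\bm y_0$.
\end{itemize}
For a nonrandomized rule, (S) says that exchanging the arms reverses the decision, except on a set of ties where the rule treats. Resolving ties in favor of the control gives the same problem after relabeling.

Let $\mathcal M$ be the class of rules satisfying (N), (M), and (S). It contains $1\{T(\bm Y_1)\ge T(\bm Y_0)\}$ for every nondecreasing estimator $T$. In particular, it contains
\[
\mathcal K\equiv\Big\{1\big\{\textstyle\sum_i w_iZ_i\ge0\big\}: w_i\ge0,\ \sum_iw_i=1\Big\},
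\]
which includes the rules of \citet{I23} for every nonnegative kernel and every bandwidth.

Let $\hat\delta_0$ be the rule that treats unless the first discordant pair has $Z_i=-1$. It treats if no pair is discordant. Any positive weights with $w_{i+1}\le w_i/2$ give this rule. Hence, when the distances $\|X_i\|$ are distinct, the Gaussian weights $w_i\propto\exp(-\|X_i\|^2/2\theta^2)$ give $\hat\delta_0$ for every bandwidth with
\begin{equation}\label{theta}
0<\theta^2\le\min_{1\le i<m}\frac{\|X_{i+1}\|^2-\|X_i\|^2}{2\log2}.
\end{equation}
We therefore call $\hat\delta_0$ the \emph{zero-bandwidth rule}.

\section{Main Results}

\subsection{Minimax regret without a coin}

Suppose that the sample means are constant, that is, $p_{1,i}=p$ and $p_{0,i}=q$ for all $i\ge1$. If the means at the target can differ from these by $c$, the largest loss from treating and the largest gain are
\[
L_c(p,q)\equiv\min\{q+c,1\}-(p-c)_+,\qquad U_c(p,q)\equiv L_c(q,p).
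\]
A discordant pair favors treatment with probability
\[
r(p,q)\equiv\frac{p(1-q)}{p(1-q)+q(1-p)}.
\]
Let $\bar c\approx0.648$ solve $c=(1-c)(1+\sqrt{2-2c})$, and define
\[
V(c)\equiv
\begin{cases}
c+\dfrac{c^2}{(1+\sqrt{2-2c})^2}, & 0<c\le\bar c,\\[3mm]
\dfrac{c^2}{c^2+(1-c)^2}, & \bar c<c<1.
\end{cases}
\]

\begin{Theorem}\label{t1}
For every design and every $\hat\delta\in\mathcal M$, we have $\overline R(\hat\delta)\ge V(c_1)$. Under Assumption \ref{a2},
\[
\lim_{m\to\infty}\ \min_{\hat\delta\in\mathcal M}\overline R(\hat\delta)=V(c).
\]
\end{Theorem}

The lower bound holds because no rule in $\mathcal M$ can respond to the data more weakly than a single discordant pair does. When $p\ge q$, every such rule treats with probability at least $r(p,q)$, even if treatment is harmful at the target. The number $V(c)$ is the maximum of $rL_c$ over $p\ge q$.

The zero-bandwidth rule can also err by responding too weakly when the sample and the target agree. The regret from this error is governed by
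\[
W(c)\equiv c+\max_{0\le t\le1}\frac{t\{(1-t)^2-4c\}}{2(1+t^2)}.
\]
Lemma \ref{l2} shows that $W(c)=V(c)$ has a unique solution $c^*$ in $(0,1)$, that $c^*<1/5$, and that $W(c)>V(c)$ exactly when $c<c^*$. Numerically, $c^*\approx0.175$.

For $c<c^*$, the rule must therefore respond more strongly to the data without exceeding the bound. Let $\xi=\sum_{i\ge1}2^{-i}B_i$ with independent $B_i\sim Ber(\beta)$, and let $\Lambda(\beta,z)\equiv P(\xi>z)$. For $\beta\in(0,1)$, this decreases continuously and strictly from $1$ to $0$ as $z$ runs over $[0,1]$. Define $\zeta(\beta,a)$ by $\Lambda(\beta,\zeta(\beta,a))=a$. With $\tau\equiv p-q$, put
\begin{equation}\label{alpha}
\alpha^\circ(p,q)\equiv\frac{\tau\,(p-c)_+(1-q-c)_+}{\{2c(1-c)-(1-2c)\tau\}(1-p)q}\quad\text{if }0<\tau<c,
\end{equation}
and put $\alpha^\circ\equiv0$ if $\tau\le0$ and $\alpha^\circ\equiv1$ if $\tau\ge c$. Let $\alpha\equiv\alpha^\circ\cdot1\{\alpha^\circ\ge c/7\}$. For a block size $k$, the rule is as follows.
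\begin{itemize}
\item[\textbf{1.}] In each arm, count the successes among pairs $k+1,\dots,2k$, add one, and divide by $k+2$. Call the results $\hat p$ and $\hat q$.
\item[\textbf{2.}] Set $A=1$ if
\[
\sum_{i=1}^k2^{-i}1\{Z_{2k+i}=1\}>\zeta\big(\hat p(1-\hat q),\alpha(\hat p,\hat q)\big),
\]
and set $A=0$ otherwise.
\item[\textbf{3.}] Compute $A'$ in the same way with the arms exchanged.
\item[\textbf{4.}] Treat if $A=1$, and do not treat if $A'=1$. Otherwise apply $\hat\delta_0$ to pairs $1,\dots,k$.
\end{itemize}
The proof shows that this rule belongs to $\mathcal M$ and that its maximum regret tends to $V(c)$ as $m\to\infty$ and then $k\to\infty$. It has ties only when none of the first $k$ pairs is discordant.

\subsection{Optimal bandwidth}

Let $\lambda\equiv c_1^2+(1-c_1)^2$ and
\[
\varepsilon_m\equiv\lambda^m+2\sum_{i=1}^m\lambda^{i-1}\min\{c_i-c_1,1\}.
\]
Under Assumption \ref{a2}, $\varepsilon_m\to0$ by dominated convergence.

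\begin{Theorem}\label{t2}
\begin{itemize}
\item[(i)] If $c_1\ge1/2$ or $\varepsilon_m\le V(c_1)-W(c_1)$, then $\hat\delta_0$ minimizes $\overline R$ over $\mathcal M$. Under Assumption \ref{a2} with $c>c^*$, this holds for all sufficiently large $m$.
\item[(ii)] Under Assumption \ref{a2}, $\overline R(\hat\delta_0)\to\max\{V(c),W(c)\}$. If $c<c^*$, then
\[
\liminf_{m\to\infty}\ \min_{\hat\delta\in\mathcal K}\overline R(\hat\delta)>V(c).
\]
\item[(iii)] There is an absolute constant $M_0$ such that $\overline R(\hat\delta)\ge2c_1-M_0c_1^{4/3}$ for every design and every $\hat\delta\in\mathcal K$.
\end{itemize}
\end{Theorem}

Kernel rules thus attain $V(c)$ if and only if $c\ge c^*$. Under the condition in (i), every bandwidth satisfying (\ref{theta}) exactly solves the problem of \citet{I23}. Neither another kernel nor a nonlinear monotone estimator improves on it. By (iii), when $c$ is small the best kernel rule has about twice the regret of the rule in Section 3.1.

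\begin{Remark}
Flatness near zero bandwidth is already visible in Table 1 of \citet{I23}, where the target is a design point. For ten observations he reports optimal bandwidths from $0.12$ to about $0.40$. The weights there are proportional to $1,h,h,h^4,h^4$ with $h=e^{-1/(8\theta^2)}$. The rule is the same for all $\theta$ with $2h+2h^4<1$, that is, up to $\theta\approx0.399$. The reported ranges therefore extend down to zero.
\end{Remark}

\subsection{The role of the three properties}

The gap between $V(c)$ and $c$ arises from imposing the three properties together.

\begin{Theorem}\label{t3}
Suppose that Assumption \ref{a2} holds with $c<1/2$. The minimax regret converges to $c$ over each of the following classes: all rules; rules satisfying (M) and (S); and rules satisfying (N) and (S). There is an absolute constant $c^\dagger>0$ such that, for $c\le c^\dagger$, the same is true of rules satisfying (N) and (M).
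\end{Theorem}

\begin{Remark}
Binary outcomes are essential to these results. If arbitrary distributions on $[0,1]$ are allowed, every outcome may equal $1/2$ with certainty. Every nonrandomized rule then has maximum regret at least $\min\{2c_1,1\}$.
\end{Remark}

\section{Numerical Examples}

Table 1 evaluates the limits obtained above. The last row is the regret from following the sign of a consistent estimate of the effect at $x^\circ$.

\begin{table}[htb]
\caption{Limiting maximum regret}
\begin{center}
\begin{tabular}{lccccccc}\hline
$c$ & 0.05 & 0.10 & 0.15 & 0.20 & 0.30 & 0.50 & 0.80\\ \hline\hline
Best randomized rule & 0.050 & 0.100 & 0.150 & 0.200 & 0.300 & 0.500 & 0.500\\
Best rule in $\mathcal M$ & 0.050 & 0.102 & 0.154 & 0.208 & 0.319 & 0.563 & 0.941\\
Zero bandwidth & 0.093 & 0.124 & 0.160 & 0.208 & 0.319 & 0.563 & 0.941\\
Consistent estimate & 0.100 & 0.200 & 0.300 & 0.400 & 0.600 & 1.000 & 1.000\\ \hline
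\end{tabular}
\end{center}
\end{table}

For a finite-sample example, shift the grid of \citet{I23} to $X_i=1+2(i-1)/(m-1)$, so that $c_1=c=C$. For $C=0.3$, we have $\varepsilon_m\le0.58^m+3.95/(m-1)$ and $V(c)-W(c)>0.0188$. Hence, for every $m\ge220$, the Gaussian kernel with any $\theta^2\le2/\{(m-1)\log2\}$ is exactly optimal in $\mathcal M$.

The normal model gives different answers on this grid. With variance $1/4$, the maximum regret of a kernel rule is $s\,\eta(b/s)$, where $s^2=\frac12\sum_iw_i^2$, $b=2\sum_iw_ic_i$, and $\eta(a)=\max_{t>0}t\,\Phi(a-t)$ \citep{IK21,I23}. We have $\eta(a)\ge a/2$, with equality only at $a=\sqrt{\pi/2}$. As $\theta\to0$ and $m\to\infty$, $b$ tends to $2c$, while $s$ can be given any limit in $(0,1/\sqrt2]$ by the choice of rate. So for every $c<\sqrt\pi/4\approx0.443$, a suitable bandwidth attains regret $c$ in the limit, and zero bandwidth does not. The normal model thus reveals neither the optimality of zero bandwidth at $c=0.3$ nor the factor of two at small $c$.

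\section{Conclusion}

We determined the limiting minimax regret of nonrandomized, monotone, and symmetric rules when binary outcomes are extrapolated to a new covariate value. For a distant target the optimal bandwidth is zero. For a nearby target, bandwidth selection cannot attain the optimum. Our results require matched covariates. We have not determined the exact value over $\mathcal K$ for $c<c^*$, or the value without symmetry for $c>c^\dagger$.

\clearpage
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix 1: Proofs of Theorem \ref{t1} and Lemmas \ref{l1}--\ref{l4}}

We often use the coordinates $u=p$ and $v=1-q$ on $(0,1)^2$, and we write $L$ and $U$ for $L_c$ and $U_c$. Then $\tau=u+v-1$, $r=uv/(2uv-\tau)$, and
\begin{equation}\label{LU}
\begin{aligned}
L&=1-(u-c)_+-(v-c)_+\le2c-\tau,\\
U&=1-(1-u-c)_+-(1-v-c)_+\le2c+\tau.
\end{aligned}
\end{equation}
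These functions and $\alpha$ are symmetric in $(u,v)$. Explicit arguments of $r$, $L$, and $F$ always refer to $(p,q)$. For a function $F:(0,1)^2\to[0,1]$, define
\[
\mathcal R(F)\equiv\max\{c,\ \sup FL,\ \sup(1-F)U\}.
\]

\begin{proof}[Proof of Theorem \ref{t1}]
Take constant sample means $p\ge q$, with $p_{1,0}=(p-c_1)_+$ and $p_{0,0}=\min\{q+c_1,1\}$. This parameter lies in $\mathcal P$. Lemma \ref{l1} gives $\overline R(\hat\delta)\ge r(p,q)L_{c_1}(p,q)$, and Lemma \ref{l2} gives the lower bound.

For $c\ge c^*$, apply $\hat\delta_0$ to the first $k$ pairs. Under constant means, its treatment probability tends to $r$ as $k\to\infty$. Since $1-r(p,q)=r(q,p)$, Lemma \ref{l2} gives $\mathcal R(r)=\max\{V(c),W(c)\}=V(c)$. Lemma \ref{l3} then gives the upper bound.

Now let $c<c^*$, so that $c<1/5$, and consider the rule in Section 3.1.

\emph{Step 1: the threshold $z\equiv\zeta(uv,\alpha)$ is nonincreasing in $u$ and in $v$.} For $0<\tau<c$ and $u,v\ge c$, direct substitution gives
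\begin{equation}\label{id}
r+(1-r)\alpha^\circ=r(c,c-\tau).
\end{equation}
Thus $\alpha^\circ<1$ for $\tau<c$, and (\ref{alpha}) shows that $\alpha$ is nondecreasing in $u$. We have $z=1$ where $\alpha=0$ and $z=0$ where $\alpha=1$. By symmetry and Lemma \ref{l4}(b), it suffices to prove that
\begin{equation}\label{el}
u\,\partial_u\log\alpha^\circ\ge1+\log_\beta\alpha^\circ\quad\text{whenever } c/7\le\alpha^\circ<1,
\end{equation}
where $\beta=uv$. In this region $x\equiv u/c>1$ and $0<\tau<c$. Since $c<1/5$,
\[
u\,\partial_u\log\alpha^\circ=\frac u\tau+\frac{(1-2c)u}{2c(1-c)-(1-2c)\tau}+\frac u{u-c}+\frac u{1-u}\ge1+H,
\]
where $H\equiv11x/8+1/(x-1)$. We also have $\beta\le cx$ and $\beta\le(1+c)^2/4<1/e$. Using $x\le2e^{x/2-1}$, we obtain
\[
\beta^{H}\le cx\,e^{1-H}\le2c\exp\Big(-\frac{7x}8-\frac1{x-1}\Big)\le2c\exp\Big(-\frac78-\sqrt{\frac72}\Big)<\frac c7\le\alpha^\circ.
\]
Hence $\log_\beta\alpha^\circ\le H$, which proves (\ref{el}).

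\emph{Step 2: the rule belongs to $\mathcal M$.} By Step 1, $A$ and $1-A'$ satisfy (M). The event $A=1$ requires $\hat p>\hat q$, and $A'=1$ requires $\hat p<\hat q$. The rule therefore equals $\max\{A,\min\{1-A',\hat\delta_0\}\}$, with $\hat\delta_0$ applied to the first block, and it satisfies (M). Exchanging the arms exchanges $A$ and $A'$, so (S) is inherited from $\hat\delta_0$.

\emph{Step 3: regret.} A coordinatewise monotone function is continuous almost everywhere. The three blocks are independent, $(\hat p,\hat q)$ is consistent under constant means, and $\xi$ has no atoms. Hence the treatment probability converges almost everywhere, as $k\to\infty$, to the function $F$ given by $F=r+(1-r)\alpha$ for $\tau\ge0$ and $F(p,q)=1-F(q,p)$. By Lemma \ref{l3} and this symmetry, it remains to bound $FL$ and $(1-F)U$ by $V(c)$ for $\tau\ge0$.

Let $F^\circ=r+(1-r)\alpha^\circ$. We claim that $F^\circ L\le V(c)$ and $(1-F^\circ)U\le c$.
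\begin{itemize}
\item If $\tau\ge c$, then $F^\circ=1$ and $L\le c$.
\item If $\tau=0$, or if $0<\tau<c$ and $\min\{u,v\}<c$, then $F^\circ=r\ge1/2$ and $U\le2c$. Also $rL\le V(c)$ by Lemma \ref{l2}.
\item Otherwise $F^\circ=r(c,c-\tau)$ by (\ref{id}), and $L=2c-\tau=L(c,c-\tau)$. Lemma \ref{l2} gives $F^\circ L\le V(c)$. Moreover, $F^\circ/(1-F^\circ)\ge c/(c-\tau)\ge1+\tau/c$, so $(1-F^\circ)(2c+\tau)\le c$.
\end{itemize}
This proves the claim. Finally, $F\le F^\circ$ and $1-F\le(1-F^\circ)/(1-c/7)$, and
\[
\frac{c}{1-c/7}\le c+\frac{c^2}6\le V(c).
\]
Therefore $\mathcal R(F)\le V(c)$.
\end{proof}

We use two published results. Let $\mathcal F$ be a family of subsets of a finite set $D$ that is closed under supersets and in which any two members intersect. Let $\mu_\rho$ be the law of a random subset that includes each element independently with probability $\rho$.
\begin{itemize}
\item[(E1)] If $\rho\le1/2$, then $\mu_\rho(\mathcal F)\le\rho$ \citep{AK77}.
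\item[(E2)] For $0<\rho<1/2$ and $\epsilon>0$, there is $\epsilon'>0$, not depending on $D$, with the following property. If $\mu_\rho(\mathcal F)\ge\rho-\epsilon'$, then $\mu_\rho(\mathcal F\triangle\{I:j\in I\})\le\epsilon$ for some $j\in D$ (\citealp{F08}; \citealp[Theorem 1.9]{EKLa}).
\end{itemize}

\begin{Lemma}\label{l1}
Suppose that $p_{0,m}\le\dots\le p_{0,1}\le p_{1,1}\le\dots\le p_{1,m}$. Then $E_{\bm p}[\hat\delta]\ge E_{\bm p}[\hat\delta_0]$ for every $\hat\delta\in\mathcal M$. In particular, $E_{\bm p}[\hat\delta]\ge r(p,q)$ under constant means $0<q\le p<1$.
\end{Lemma}

\begin{proof}
Condition on the set $D$ of discordant pairs and on the outcomes of the other pairs. If $D$ is empty, (S) forces $\hat\delta=1$. Otherwise, $I=\{i:Z_i=-1\}$ includes each $i\in D$ independently with a probability $\rho_i\le1/2$ that is nonincreasing in $i$.

Let $\mathcal F$ consist of the values of $I$ at which $\hat\delta=0$. By (M), it is closed under supersets. Exchanging the arms replaces $I$ by $D\setminus I$, so by (S) it does not contain both a set and its complement. Hence any two members intersect. Raising every $\rho_i$ to $\rho_{\min D}$ does not lower the probability of $\mathcal F$, so (E1) bounds this probability by $\rho_{\min D}$. This is the conditional probability that $\hat\delta_0=0$.
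\end{proof}

\begin{Lemma}\label{l2}
We have $\max_{\tau\ge0}rL=V(c)$, attained at a point with $\tau>0$. We have $\sup_{\tau\le0}rL\le W(c)$, with equality if $c\le1/4$. There is $c^*\in(0,1/5)$ such that $W>V$ on $(0,c^*)$, $W(c^*)=V(c^*)$, and $W<V$ on $(c^*,1)$.
\end{Lemma}

\begin{proof}
Let $\tau\ge0$. Raising $u$ or $v$ up to $c$ leaves $L$ unchanged and raises $r$, so we may assume $u,v\ge c$. If $\tau\ge c$, then $rL\le c$. For fixed $\tau<c$, we have $L=2c-\tau$, and $r$ is largest when $uv$ is smallest. We may therefore take $p=c$ and $q=cy$ with $0<y\le\min\{1,(1-c)/c\}$. Then
\[
rL=c+c^2\,\frac{y(1-y)}{1+(1-2c)y}.
\]
The reciprocal of the fraction is $1/y+(2-2c)/(1-y)$. It is convex, with minimum $(1+\sqrt{2-2c})^2$ at $y=1/(1+\sqrt{2-2c})$. This point is feasible exactly when $c\le\bar c$. Otherwise the best point is $y=(1-c)/c$. In both cases $y<1$ and the value is $V(c)>c$.

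For $\tau=-t\le0$, we have $L\le2c+t$, and $r$ is largest at $u=v=(1-t)/2$. Hence
\[
rL\le\frac{(2c+t)(1-t)^2}{2(1+t^2)}=c+\frac{t\{(1-t)^2-4c\}}{2(1+t^2)}.
\]
If $c\le1/4$, the maximizer satisfies $t\le1-2\sqrt c$. Then $u=v\ge c$, and equality holds.

The function $W(c)-c$ is continuous and nonincreasing, is positive at $0$, and vanishes for $c\ge1/4$. The function $V(c)-c$ is positive, and it increases continuously and strictly from $0$ on $(0,1/4]$. This gives $c^*$. At $c=1/5$,
\[
W(c)-c\le\max_t t(1/5-t)/2=1/200<c^2/6\le V(c)-c,
\]
so $c^*<1/5$.
\end{proof}

\begin{Lemma}\label{l3}
Suppose that Assumption \ref{a2} holds. For each $k\ge1$, let $\hat\delta_k$ be a rule that uses a fixed number of the nearest pairs, and let $F_k(p,q)$ be its treatment probability under constant means. Then $\limsup_m\overline R(\hat\delta_k)\le\mathcal R(F_k)$. If the rules satisfy (M) and $F_k\to F$ almost everywhere, then $\limsup_k\mathcal R(F_k)\le\mathcal R(F)$.
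\end{Lemma}

\begin{proof}
Given $\bm p\in\mathcal P$, put $(p,q)=(p_{1,1},p_{0,1})$. If the rule uses $j$ pairs, then
\[
|E_{\bm p}[\hat\delta_k]-F_k(p,q)|\le2C\sum_{i=1}^j\|X_i-X_1\|\to0.
\]
Also $-L_{c_1}(p,q)\le p_{1,0}-p_{0,0}\le U_{c_1}(p,q)$, and $c_1\to c$. Since $F_k$ is continuous on $[0,1]^2$, the first claim follows.

Fix $\epsilon>0$. If $\max\{u,v\}\ge1-\epsilon$, then $L\le c+\epsilon$. Choose a finite set of convergence points that meets $[u,u+\epsilon]\times[v,v+\epsilon]$ for every other $(u,v)$. Moving to such a point does not lower $F_k$ and lowers $L$ by at most $2\epsilon$. Thus $\limsup_k\sup F_kL\le\mathcal R(F)+2\epsilon$. The argument for $(1-F_k)U$ is the same with the directions reversed.
\end{proof}

\begin{Lemma}\label{l4}
Let $J(\beta,a)\equiv\log_\beta a-\log\log(1/\beta)$.
\begin{itemize}
\item[(a)] For $z\in[0,1)$, the function $J(\beta,\Lambda(\beta,z))$ is nondecreasing in $\beta\in(0,1)$.
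\item[(b)] Along any smooth path in $(0,1)^2$ with $\dot\beta\ge0$ and $\dot a/a\ge(1+\log_\beta a)\dot\beta/\beta$, the threshold $\zeta(\beta,a)$ is nonincreasing.
\end{itemize}
\end{Lemma}

\begin{proof}
Along any smooth path,
\begin{equation}\label{Jdot}
\dot J=\frac{\dot a/a-(1+\log_\beta a)\dot\beta/\beta}{\log\beta}.
\end{equation}
Let $g(a)=a+a\log_\beta a$, which is concave with $g(1)=1$. We show that $\beta\,\partial_\beta\Lambda\le g(\Lambda)$ for dyadic $z$, by induction on the number of binary digits. For $z=0$ we have $\Lambda=1$, and the claim holds. If $z\ge1/2$, then $\Lambda=\beta f$ with $f=\Lambda(\beta,2z-1)$, and
\[
\beta\,\partial_\beta\Lambda\le\beta f+\beta g(f)=g(\Lambda).
\]
If $z<1/2$, then $\Lambda=\beta+(1-\beta)f$ with $f=\Lambda(\beta,2z)$, and concavity gives
\[
\beta\,\partial_\beta\Lambda\le\beta(1-f)+(1-\beta)g(f)\le\beta g(1)+(1-\beta)g(f)\le g(\Lambda).
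\]
Since $\log\beta<0$, (\ref{Jdot}) gives (a) for dyadic $z$. Continuity in $z$ gives the general case.

For (b), let $(\beta,a)$ precede $(\beta',a')$ on the path, and put $z=\zeta(\beta,a)$. By (\ref{Jdot}) and (a),
\[
J(\beta',a')\le J(\beta,a)\le J(\beta',\Lambda(\beta',z)).
\]
As $J$ is strictly decreasing in its second argument, $a'\ge\Lambda(\beta',z)$. Hence $\zeta(\beta',a')\le z$.
\end{proof}

\section*{Appendix 2: Proof of Theorem \ref{t2}}

\begin{proof}[Proof of (i)]
By (S), the regret of $\hat\delta_0$ at a parameter with $p_{1,0}>p_{0,0}$ is at most its regret after the arms are exchanged. It therefore suffices to consider $p_{1,0}<p_{0,0}$. By (M) and stochastic dominance, as in Theorem 1 of \citet{I23}, the maximum is attained at a parameter with
\[
p_{1,i}=\min\{p_{1,0}+c_i,1\},\qquad p_{0,i}=(p_{0,0}-c_i)_+.
\]
If $p_{1,1}\ge p_{0,1}$, Lemma \ref{l1} shows that every rule in $\mathcal M$ has at least as much regret there, so $\hat\delta_0$ is optimal.

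Otherwise $c_1\le p_{1,1}<p_{0,1}\le1-c_1$, which requires $c_1<1/2$. Consider an infinite sequence of independent pairs with means $(p_{1,1},p_{0,1})$. Each is discordant with probability at least $2c_1(1-c_1)=1-\lambda$. Couple the $i$th of these to the $i$th sample pair, independently across $i$, so that they differ with probability at most $2\min\{c_i-c_1,1\}$. The two sequences give the same decision if the infinite one has a discordant pair by index $m$ and they agree up to the first such pair. Hence $E_{\bm p}[\hat\delta_0]\le r(p_{1,1},p_{0,1})+\varepsilon_m$. Lemma \ref{l2} gives
\[
\overline R(\hat\delta_0)\le W(c_1)+\varepsilon_m\le V(c_1),
\]
and optimality follows from Theorem \ref{t1}. The last claim holds because $\varepsilon_m\to0$ and $V(c)>W(c)$ for $c>c^*$.
\end{proof}

\begin{proof}[Proof of (ii)]
As in (i), only wrong treatment matters for $\hat\delta_0$, and restricting the rule to the first $k$ pairs can only raise its treatment probability. Lemmas \ref{l2} and \ref{l3} give $\limsup\overline R(\hat\delta_0)\le\max\{V(c),W(c)\}$. Constant means give the matching lower bound.

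Let $c<c^*$, and suppose that rules $\hat\delta\in\mathcal K$ satisfy $\overline R(\hat\delta)\to V(c)$ along a subsequence. We use only constant sample means, so we may relabel the pairs to have $w_1\ge w_2\ge\cdots$. Let $P^*$ be the law at the maximizer $(p^*,q^*)$ in Lemma \ref{l2}. Put $\tau^*=p^*-q^*>0$ and $\rho=1-r(p^*,q^*)<1/2$.

The regret bound implies $\liminf P^*(\hat\delta=0)\ge\rho$. The proof of Lemma \ref{l1} gives $P^*(\hat\delta=0\mid D)\le\rho$, so this conditional probability tends to $\rho$ in probability. By (E2), with probability tending to one, there is $j\in D$ with $P^*(\hat\delta\ne1\{Z_j=1\}\mid D)=o(1)$.

This index must be $i=\min D$. Otherwise, changing $(Z_i,Z_j)$ from $(-1,1)$ to $(1,-1)$ preserves probability and does not lower $\sum_lw_lZ_l$. The rule then disagrees with $1\{Z_j=1\}$ at one of the two configurations, and the conditional probability of disagreement is at least $\rho(1-\rho)$. Hence $P^*(\hat\delta\ne\hat\delta_0)\to0$.

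Let $S_k=\sum_{i>k}w_iZ_i$ and $T_k=\sum_{i>k}w_i$. Conditioning on $Z_1=\dots=Z_{k-1}=0$ and $Z_k=-1$, we obtain
\begin{equation}\label{tail}
P^*(S_k\ge w_k)\to0\quad\text{for each fixed }k.
\end{equation}
In particular, $w_k>0$ eventually. The sum $S_k$ has mean $\tau^*T_k$ and variance at most $w_kT_k$. If $T_k\ge Mw_k$ with $M=8/(\tau^*)^2$, Chebyshev's inequality gives $P^*(S_k\ge w_k)\ge1/2$. So eventually $T_k\le Mw_k$, and hence $T_k\le\frac M{M+1}T_{k-1}$.

Fix $k<j$. By this geometric decay, there is a fixed $l>j$ such that $T_l\le w_j$ eventually. By Lemma \ref{l1}, $P^*(S_l\ge0)\ge1/2$. The event that $Z_{k+1}=\dots=Z_l=1$ and $S_l\ge0$ thus has probability bounded away from zero, and (\ref{tail}) forces $w_{k+1}+\dots+w_l<w_k$ eventually. Therefore $T_k<w_k+w_j$ eventually. The rule then does not treat whenever the first discordant pair is $k$, $Z_k=-1$, and $Z_j\le0$.

This holds for all fixed $k<j$. It follows that $\liminf P(\hat\delta=0)\ge1-r(p,q)$ under any constant means in $(0,1)^2$. By Lemma \ref{l2},
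\[
\liminf\overline R(\hat\delta)\ge\sup_{\tau\ge0}(1-r)U=W(c)>V(c),
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $\sigma^2=\sum_iw_i^2$ and $t=\sigma/32$. First take means $(1-t)/2$ under treatment and $(1+t)/2$ under control, both in the sample and at the target. The centered statistic $S=\sum_iw_iZ_i+t$ satisfies $3\sigma^2/8\le E[S^2]\le\sigma^2/2$ and $E[S^4]\le3\sigma^4$. H\"older's inequality gives
\[
E[S_+]=\tfrac12E|S|\ge\tfrac12E[S^2]^{3/2}E[S^4]^{-1/2}\ge\sigma/16.
\]
Also $E[S_+]\le t+\{E[S^2]P(S\ge t)\}^{1/2}$. The rule therefore treats with probability at least $2^{-9}$, and $\overline R(\hat\delta)\ge2^{-14}\sigma$.

We may thus assume $\sigma\le2^{15}c_1$. By enlarging $M_0$, we may also assume $c_1\le1/2$. Now take constant sample means $p=c_1+c_1^{4/3}$ and $q=c_1$. Then $L_{c_1}(p,q)=2c_1-c_1^{4/3}$, and $\sum_iw_iZ_i$ has mean $c_1^{4/3}$ and variance at most $3c_1\sigma^2$. By Chebyshev's inequality, the rule treats with probability at least $1-3\cdot2^{30}c_1^{1/3}$. This gives the bound.
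\end{proof}

\section*{Appendix 3: Proof of Theorem \ref{t3}}

\begin{proof}
At constant sample means $p=q=1/2$, the effect at the target can be $2c_1$ or $-2c_1$ once $c_1\le1/2$. Every rule then has maximum regret at least $c_1$. We obtain the upper bounds from Lemma \ref{l3}.

\emph{Without (N).} Let $F$ be $1/2+\tau/(4c)$ truncated to $[0,1]$. By (\ref{LU}), $\mathcal R(F)=c$. Evaluate $F$ at the average $\hat\tau$ of $Z_1,\dots,Z_{2k}$. This rule satisfies (M) and (S), and $F_k\to F$.

\emph{Without (M).} Let $s_1,s_2,\dots$ be the nonzero terms among $\mathrm{sgn}(Z_{2i-1}-Z_{2i})$, $i\le k$. Treat if $\hat\tau\ge2c\sum_j2^{-j}s_j$. Both sides change sign when the arms are exchanged, so (S) holds. Under constant means, the $s_j$ are independent fair signs. Hence $F_k\to F$ uniformly outside $\epsilon$-neighborhoods of the four corners of the square. Convergence is also uniform near $(p,q)=(1,0)$ and $(0,1)$, because $2c<1$. Near the other two corners, $L,U\le c+\epsilon$. Thus $\mathcal R(F_k)\to c$.

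\emph{Without (S).} Let $c$ be small; the constants in $O(\cdot)$ below are absolute. Put
\[
\beta=uv,\qquad\beta'=(1-u)(1-v)=\beta-\tau,\qquad N=\lfloor0.49/c\rfloor,\qquad G=\tfrac12e^{\tau/(2c)}.
\]
For $u,v\ge c$, define $b=\max\{G,(1-\beta')^N\}$ and $a=G/b$ if $|\tau|<c$. Set $a=b=1$ if $\tau\ge c$, and $a=b=0$ if $\tau\le-c$. Let
\[
z_a=\zeta(1-\beta,1-a),\qquad z_b=\zeta(1-\beta',b),
\]
and extend both thresholds by evaluating them at $(\max\{u,c\},\max\{v,c\})$.

Estimate $(u,v)$ from one block of $k$ pairs, as in Section 3.1. From two further blocks, each indexed by $i=1,\dots,k$, form $\xi_a=\sum_i2^{-i}1\{Z_i\le0\}$ and $\xi_b=\sum_i2^{-i}1\{Z_i\ge0\}$. Treat if $\xi_a\le z_a$ and $\xi_b>z_b$ at the estimate.

\emph{Step 1: monotonicity.} By symmetry, it suffices to show that $z_a$ is nondecreasing and $z_b$ is nonincreasing in $u$ on $\{u,v\ge c,\ |\tau|<c\}$. There $1-\beta'\ge1-q+q^2-c\ge\max\{q,3/4\}-c$, so
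\[
\kappa\equiv\partial_u\log(1-\beta')=\frac q{1-\beta'}\le1+O(c).
\]
Hence $1/(2c)>(N+1)\kappa$, and $G/(1-\beta')^N$ increases in $u$. As $u$ increases, we first have $a<1$ and $z_b=1-2^{-N}$, and then $b=G$ and $z_a=1$. In the second range, $\log_{1-\beta'}b\le N$, so Lemma \ref{l4}(b) shows that $z_b$ is nonincreasing.

In the first range, $(1-\beta')^N>G>0.3$. Thus $\beta'$ and $\beta$ are $O(c)$, and one of $u,v$ is $O(c)$ while the other is $1-O(c)$. Since $\beta\ge c(1-2c)$,
\[
\log(2a)\ge\frac\tau{2c}+N\beta'=N\beta+\Big(\frac1{2c}-N\Big)\tau\ge0.48-O(c),
\]
so $a>0.805$. Apply Lemma \ref{l4}(b) to $(1-\beta,1-a)$ with $u$ decreasing. It shows that $z_a$ is nondecreasing in $u$ provided that
\[
a\Big(\frac1{2c}-N\kappa\Big)\ge(1-a)\{1+\log_{1-\beta}(1-a)\}\frac v{1-\beta}.
\]
The right side is at most $\{1+1/(e\beta)\}v/(1-\beta)=1/(eu)+O(1)$. If $u=O(c)$, then $\kappa=O(c)$, so the left side is at least $0.4/c-O(1)$ and the right side is at most $0.37/c+O(1)$. If $v=O(c)$, the left side is at least $0.008/c-O(1)$ and the right side is $O(1)$. The inequality therefore holds for small $c$, and the rule satisfies (M).

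\emph{Step 2: regret.} The treatment probability converges almost everywhere to
\[
F=\{1-\Lambda(1-\beta,z_a)\}\,\Lambda(1-\beta',z_b),
\]
which is nondecreasing in $u$ and $v$. For $u,v\ge c$, it equals $0$, $G$, or $1$ according as $\tau\le-c$, $|\tau|<c$, or $\tau\ge c$. There, (\ref{LU}) and the inequalities $1+t\le e^t\le1/(1-t)$ for $t<1$ give $FL\le c$ and $(1-F)U\le c$. The first bound extends to the whole square, because raising $u$ or $v$ up to $c$ does not change $L$.

It remains to bound $(1-F)U$ when $p=cx$ with $x<1$; the case $v<c$ is symmetric. Write $q=cy$ and $s=(y-1)_+$, so that $U=c(1+x-s)$. We may assume $s<x$, and hence $y<2$. At $(p,q)=(c,cy)$,
\[
\frac G{(1-\beta')^N}=\tfrac12e^{1/2-0.01y+O(c)}\in(0.805,0.83).
\]
So $z_b=1-2^{-N}$ there, and $1-a=e^{-\gamma}$ with $1.62<\gamma<2$. The thresholds keep their values as $x$ decreases from $1$.

Put $\ell_x=-\log(1-cxv)$, and define $k_x$ by $\Lambda(1-cxv,z_a)=e^{-k_x\ell_x}$. Then $k_1=\gamma/\ell_1\ge1/c$ and $\ell_x/\ell_1=x\{1-O(c(1-x))\}$. Lemma \ref{l4}(a) gives $k_x\ge k_1-\log(\ell_1/\ell_x)$. Since $z_a\ge1-2^{-\lfloor k_1\rfloor}$, we also have $k_x\ge k_1-1$. Together these give $k_x\ge k_1-O(1-x)$, and so $k_x\ell_x\ge\gamma x\{1-O(c(1-x))\}$. The factor $(1-\beta')^N$ changes by a factor $1-O(c(1-x))$ between $p=c$ and $p=cx$. By concavity of $1-e^{-t}$,
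\[
F(cx,cy)\ge\tfrac12e^{(1-y)/2}\,\frac{1-e^{-\gamma x}}{1-e^{-\gamma}}\,\{1-O(c(1-x))\}.
\]

The fraction increases in $\gamma$. At $\gamma=1.62$, write it as $e^{h(x)}\,2x/(1+x)$. Then $h(1)=0$ and $h(0+)>0.009$. The second derivative of $\log\{(1-e^{-t})/t\}$ is $t^{-2}-\{2\sinh(t/2)\}^{-2}\le1/12$, so $h''\le1.62^2/12-1/4<0$. Hence $h(x)\ge0.009(1-x)$, which absorbs the error term for small $c$. Since $x(1+x-s)\le2$,
\[
F(cx,cy)\ge\frac x{1+x}\Big(1-\frac s2\Big)\ge\frac x{1+x}\Big(1-\frac s{x(1+x-s)}\Big)=1-\frac cU.
\]
Thus $\mathcal R(F)=c$, and Lemma \ref{l3} completes the proof.
\end{proof}

\end{document}
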